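\documentclass[graybox]{svmult}
\usepackage{amsmath}
\usepackage{booktabs}
\usepackage{newtxtext}
\usepackage{newtxmath}

\def\R{\mathbb{R}}
\def\Ex{\mathbb{E}}
\def\eps{\varepsilon}
\def\Act{\mathsf{A}}
\def\var{\mathop{\rm var}\nolimits}
\def\Id{{\rm Id}}

\begin{document}

\title*{Least Action Principles and \\ the Stochastic Calculus of Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\abstract{The principle of Least Cognitive Action describes learning as the
minimization of a discounted functional over whole trajectories. Minimizers
see the future of the data, and stochastic gradient descent is expected to
appear when the discount horizon $\eps$ and the mass $m$ vanish. We determine
this limit for smooth nonconvex losses and semimartingale signals, and find
that it keeps a trace of the foresight. Global minimizers, taken path by path,
converge to the solution of a stochastic equation whose gradients are
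evaluated a fraction $\theta=\lim\,(1-\sqrt{m/(m+4\eps\eta)})$ of the way
through each increment, where $\eta$ is the friction. Jumps act as global
proximal steps, which must be free of ties. Stochastic gradient descent and the
It\^o calculus are obtained if and only if $\eps\eta/m\to0$. We also show that
$1/2$ is the sharp exponent of temporal coherence. Above it the limit is the
expected gradient flow. For fractional noise below it, at every fixed ratio
$m/\eps$ but one, the minimizer follows the variance of the gradients and
ignores the mean loss.}

\section{Introduction}
In the variational theory of learning of Betti and Gori~\cite{tcs,bg}, the
weights $q(t)$ of an agent exposed to a signal $u(t)$ minimize an action. The
basic example is
\begin{equation}
\int_0^T e^{-t/\eps}\Bigl(\frac{\eps^2m}{2}|\ddot q|^2
+\frac{\eps\eta}{2}|\dot q|^2+U(q,u(t))\Bigr)\,dt .
\label{action0}
\end{equation}
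It is proved in~\cite{bg} that functionals of this type have a minimum when
the signal is continuous. A minimizer is not a learning algorithm, because
$q(t)$ depends on data that arrive after time $t$. The link with algorithms is
a formal limit: $\eps\to0$ gives the heavy ball equation, and then $m\to0$ gives
\begin{equation}
\eta\,\dot q=-\nabla U(q,u(t)).
\label{formal}
\end{equation}
In~\cite{bg} this equation is read as stochastic gradient descent (SGD) when
the data are sampled at random, with the warning that online learning in the
proper sense requires a temporally coherent signal. Two questions are left.
Does the global minimizer really turn into SGD? And how much coherence does the
signal need?

We answer both for potentials $U(q,u)=\Phi(q)\cdot u$. These include any finite
training set: $\Phi_\mu$ is the loss on the $\mu$th example and $u_\mu(t)$ is the
intensity with which that example is shown. The signal may be a train of
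impulses, a white noise, or the derivative of any semimartingale $X$.
Equation~\eqref{formal} is then ambiguous, while the minimization problem still
makes sense for each path separately. So the action must choose a stochastic
calculus. Our main result (Theorem~\ref{main}) says that the choice is governed
by the limit $\theta$ of
\begin{equation}
\vartheta:=1-\sqrt{\frac{m}{m+4\eps\eta}} .
\label{theta}
\end{equation}
If the examples $\mu_1,\mu_2,\dots$ are shown as unit impulses, the limit is
\begin{equation}
Y_j=Y_{j-1}-\frac1\eta\nabla\Phi_{\mu_j}\bigl((1-\theta)Y_{j-1}+\theta Y_j\bigr),
\label{thetamethod}
\end{equation}
and minimality selects among the solutions of this implicit equation. This is
SGD only when $\theta=0$ (Table~\ref{table}). The acceleration term, which makes
the laws of learning of fourth order, is therefore needed even to recover the
simplest first order algorithm.

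\begin{table}[t]
\begin{tabular}{l@{\qquad}c@{\qquad}l@{\qquad}l}
\toprule
{\bf Mechanics} & $\theta$ & {\bf Learning from impulses} & {\bf White noise}\\
\midrule
$m\gg\eps\eta$ & $0$ & stochastic gradient descent & It\^o\\
$3m=4\eps\eta$ & $1/2$ & implicit midpoint rule & Stratonovich\\
$m\ll\eps\eta$, or $m=0$ & $1$ & stochastic proximal point & backward It\^o\\
\bottomrule
\end{tabular}
\caption{The laws selected by the action as $\eps,m\to0$.}
\label{table}
\end{table}

For a stream of independent samples the effect is to replace the mean loss $V$
by $V-\theta\Sigma/2\eta$, where $\Sigma$ is the variance of the gradients
(Theorem~\ref{stream}). A learner that sees the next samples is drawn to the
places where they are cheapest to fit. For fractional noise of Hurst index
$H<1/2$ this correction diverges and overrides $V$, except at one ratio
$m/\eps\eta$ (Theorem~\ref{fractional}).

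Section~\ref{sec:2} recalls earlier work and puts the Euler--Lagrange
equation in integral form. Section~\ref{sec:3} proves the main theorem,
Section~\ref{sec:4} deals with temporal coherence, and Section~\ref{sec:5}
discusses what remains open.

\section{Discounted Actions}
\label{sec:2}
The idea of obtaining an evolution from minimizers of exponentially weighted
functionals with an acceleration term is due to De Giorgi~\cite{degiorgi}. It was
carried out for wave equations in~\cite{stef,serratilli}, and for mechanical
systems with friction by Liero and Stefanelli~\cite{ls}; for $m=0$
see~\cite{ms}. Forcing terms are treated in~\cite{tt,mp}. In these works the
limit is the one suggested by the formal computation. The closest stochastic
result is that of Scarpa and Stefanelli~\cite{ss}, who obtain parabolic
stochastic equations by minimizing a convex expected cost over adapted
processes. There causality is imposed on the competitors. In~\eqref{action0}
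it is not, and there is no convexity.

For causal equations it is well known that competing small scales of inertia,
delay and correlation produce intermediate stochastic
calculi~\cite{kps,hmw}, and that rough paths are suited to such
limits~\cite{fgl,hm}. We borrow this point of view. The way in which a forward
average produces a quadratic variation goes back to Russo and
Vallois~\cite{rv}. What has to be added here is the control of an anticipating
boundary value problem, uniformly in $m/\eps$, and the use of global minimality
at large jumps.

\medskip\noindent
{\bf Irregular signals. }
Dividing the action by $\eta$, we assume from now on that $\eta=1$. Let
$\Phi\in C^4(\R^n;\R^d)$ have bounded derivatives of orders one to four. Let
$\sigma$ be the matrix with columns $\sigma_\mu=-\nabla\Phi_\mu$, and for
$A\in\R^{d\times d}$ put
\[\Lambda(y)A:=\sum_{\mu,\nu}A^{\mu\nu}\,D\sigma_\nu(y)\,\sigma_\mu(y).\]
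The signal is $u=\dot X$, where $X\colon[0,T]\to\R^d$ is c\`adl\`ag, $X_0=0$, and
$X$ is extended by constants outside $[0,T]$. For absolutely continuous $g$,
the integral over $(s,t]$ is defined by
\[\int_s^tg\,dX:=g(t)X_t-g(s)X_s-\int_s^t\dot g(r)X_r\,dr .\]
It is continuous under uniform convergence of $X$, so the rules of Stieltjes
integration carry over from step functions. For $\eps>0$ and $m\ge0$ we consider
\[\Act(q):=\int_0^Te^{-t/\eps}\Bigl(\frac{\eps^2m}2|\ddot q|^2
+\frac\eps2|\dot q|^2\Bigr)dt+\int_0^Te^{-t/\eps}\,\Phi(q)\cdot dX\]
on $\{q\in H^2((0,T);\R^n)\mid q(0)=q^0,\ \dot q(0)=q^1\}$. If $m=0$ the domain
is $\{q\in H^1\mid q(0)=q^0\}$. We set $\ell:=\eps+m$ and assume $\ell\le T$.
Constants $C$ never depend on $\eps$ or $m$.

\medskip\noindent
{\bf The window of the learner. }
Define $0\le a\le b$ by $b-a=m$ and $ab=\eps m$. For $m>0$ we have
$1/a=1/\eps+1/b$ and $1-\vartheta=(b-a)/(b+a)$. Let $\psi$ be the density of
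$\eps E_1+aE_2-bE_3$, where the $E_i$ are independent standard exponential
variables. Computing the convolution gives
\begin{equation}
G(x):=\int_x^\infty\psi=
\begin{cases}
e^{-x/\eps}-(1-\vartheta)e^{-x/a},&x\ge0,\\
1-(1-\vartheta)e^{x/b},&x\le0,
\end{cases}
\label{G}
\end{equation}
where the terms with $1-\vartheta$ are absent if $m=0$. Thus $\vartheta=G(0)$ is
the weight given to the future by the average
\[Kf(t):=\int_\R\psi(x)f(t+x)\,dx .\]
The scales $\eps,a,b$ are at most $\ell$, and one of them is at least $\ell/2$.
Differentiating the corresponding factor of the convolution, we get
\begin{equation}
\int_\R e^{|x|/2\ell}\bigl(\psi(x)\,dx+\ell\,|d\psi(x)|\bigr)\le C .
\label{kernel}
\end{equation}

\begin{lemma}\label{EL}
The functional $\Act$ has a global minimizer. For every minimizer $q$ there is
$y_0\in\R^n$ such that, with $y(t):=y_0+\int_0^t\sigma(q)\,dX$ extended by
constants,
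\[q=Ky+\beta\quad\hbox{on }[0,T].\]
Here $\beta=0$ if $m=0$. Otherwise, with $w:=(Ky)'$,
\[|\beta(t)|+\ell|\dot\beta(t)|\le
C\ell\bigl((1+|w(0)|)e^{-t/\ell}+|w(T)|e^{-(T-t)/\ell}\bigr).\]
\end{lemma}

\begin{proof}
The potential term is weakly sequentially continuous on $H^1$ and has linear
growth, so the direct method gives a minimizer. Put $v=\dot q$ and
$f(t)=\eps^{-1}\int_t^\infty e^{-(s-t)/\eps}dy(s)$. The first variation in a
direction with derivative $g$ reads
\[\int_0^Te^{-t/\eps}\bigl(\eps m\,\dot v\cdot\dot g+(v-f)\cdot g\bigr)dt=0 .\]
Hence $v+m\dot v-\eps m\ddot v=f$, and $\dot v(T)=0$ if $m>0$. The operator on
the left is $(1-a\partial)(1+b\partial)$. Its factors invert the averages over
the shifts $aE_2$ and $-bE_3$, while $f$ is the derivative of the average of $y$
over the shift $\eps E_1$. So $w$ solves the same equation on $\R$. If $m=0$
then $v=w$, and it remains only to choose $y_0$.

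If $m>0$ then $v=w+c_0e^{-t/b}+c_1e^{-(T-t)/a}$. Since $f=0$ after $T$, we have
$w(T)+b\dot w(T)=0$, and the boundary conditions become
\[c_0=q^1-w(0)-c_1e^{-T/a},\qquad c_1=\frac ab\bigl(w(T)+c_0e^{-T/b}\bigr).\]
Take $\beta=-bc_0e^{-t/b}+ac_1e^{-(T-t)/a}$ and choose $y_0$ accordingly. The
estimate follows from $a\le b\le\ell\le T$.
\end{proof}

\section{Generalization to semimartingale signals}
\label{sec:3}
We first show, without any probability, that a minimizer obeys a second order
recursion with step $\ell$. Let $t_i=i\ell$ and $I_i=(t_i,t_{i+1}]$ for
$i\in\mathbb Z$, and define $N$ by $t_N<T\le t_{N+1}$. Put
\[o_i(f):=\sup_{I_i}|f-f(t_i)|,\qquad
\|g\|_i:=\|g\|_{L^\infty(I_i)}+\ell\|\dot g\|_{L^\infty(I_i)},\]
where $I_N$ is cut at $T$ for functions defined only on $[0,T]$. The definition
of the integral and~\eqref{kernel} give
\begin{align}
\Bigl|\int_{t_i}^tg\,df\Bigr|&\le\|g\|_i\,o_i(f)\qquad(t\in I_i),\label{I}\\
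\|Kf-f(t_i)\|_i&\le C\sum_je^{-|i-j|/2}o_j(f).\label{K}
\end{align}
We abbreviate $o_i=o_i(X)$, $x_i=X_{t_{i+1}}-X_{t_i}$, $y_i=y(t_i)$, and
\[\omega_i:=\ell+\sum_je^{-|i-j|/8}o_j,\qquad
A_i:=\int_{I_i}(KX-X_{t_i})\otimes dX .\]
Then $o_j\le\omega_j\le e^{|i-j|/8}\omega_i$, $|A_i|\le C\omega_i^2$, and
$\sum_{i=0}^N\omega_i^2\le C(\ell+\sum_io_i^2)$.

\begin{lemma}\label{step}
There is $\kappa>0$ with the following property. Suppose that on each $I_i$ the
oscillation $o_i$ becomes at most $\kappa$ after at most one jump of $X$ is
removed. Then every minimizer satisfies
\begin{equation}
\|q-y_i\|_i+o_i(y)\le C\omega_i\qquad(0\le i\le N),
\label{apriori}
\end{equation}
and for $0\le i<N$
\begin{gather}
y_{i+1}=y_i+\sigma(y_i)x_i+\Lambda(y_i)A_i+r_i,\label{rec}\\
|r_i|\le C\bigl(\omega_i^2+\omega_0e^{-i}+\omega_Ne^{-(N-i)}\bigr)o_i .\label{rem}
\end{gather}
The constants $\kappa$ and $C$ do not depend on $X$, $\eps$ or $m$.
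\end{lemma}

\begin{proof}
{\it A priori bound.} Let $v_i=\ell\|\dot q\|_{L^\infty(I_i)}$, which is finite by
Lemma~\ref{EL}. The removed jump has size at most $2o_j$, and $\sigma$ is bounded.
Applying~\eqref{I} to the rest of $X$ we find $o_j(y)\le Co_j+C\kappa v_j$. With
$M=\max_{0\le i\le N}v_i/\omega_i$, Lemma~\ref{EL} and~\eqref{K} give
\[v_i\le\|q-y_i\|_i\le C\ell+C\sum_je^{-|i-j|/2}o_j(y)\le C(1+\kappa M)\omega_i .\]
For $\kappa=1/2C$ this yields $M\le2C$, hence~\eqref{apriori}. It also yields
$\|\beta\|_i\le C(\omega_0e^{-i}+\omega_Ne^{-(N-i)})$.

{\it Expansion.} Fix $i$ and let $\hat y=y-y_i-\sigma(y_i)(X-X_{t_i})$, so that
$d\hat y=(\sigma(q)-\sigma(y_i))\,dX$. Summing~\eqref{apriori} between $i$ and $j$
gives $\|q-y_i\|_j\le Ce^{|i-j|/8}\omega_i$. Thus
$o_j(\hat y)\le Ce^{|i-j|/4}\omega_i^2$ by~\eqref{I}, and
$\|K\hat y\|_i\le C\omega_i^2$ by~\eqref{K}. Now
\[q-y_i=\sigma(y_i)(KX-X_{t_i})+K\hat y+\beta,\]
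and Taylor's formula gives
$\|\sigma(q)-\sigma(y_i)-D\sigma(y_i)(q-y_i)\|_i\le C\omega_i^2$. Insert both in
$y_{i+1}-y_i=\int_{I_i}\sigma(q)\,dX$ and use~\eqref{I}.
\end{proof}

A fixed c\`adl\`ag path satisfies the hypothesis of Lemma~\ref{step} for all small
$\ell$. The terms $A_i$ and $r_i$ are not adapted, so we need a pathwise
stability estimate for~\eqref{rec}. For any data $(x_i,A_i,r_i)$ put
\[x_{jk}=\sum_{j\le i<k}x_i,\qquad A_{jk}=\sum_{j\le i<k}(x_{ji}\otimes x_i+A_i).\]
For an array $F$ let $\var_p(F)$ be the supremum of
$(\sum_i|F_{k_ik_{i+1}}|^p)^{1/p}$ over increasing sequences $(k_i)$.

\begin{lemma}[\cite{fz,aklp}]\label{stab}
Let $2<p<3$. Let $(y_i)$ and $(\tilde y_i)$ solve~\eqref{rec} with data
$(x_i,A_i,r_i)$ and $(\tilde x_i,\tilde A_i,\tilde r_i)$, both satisfying
$\var_p(x)+\var_{p/2}(A)+\sum_i|r_i|\le M$. Then
\[\max_i|y_i-\tilde y_i|\le C_M\Bigl(|y_0-\tilde y_0|+\var_p(x-\tilde x)
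+\var_{p/2}(A-\tilde A)+\sum_i|r_i-\tilde r_i|\Bigr),\]
with $C_M$ independent of the number of steps.
\end{lemma}

This is the local Lipschitz estimate for c\`adl\`ag rough differential equations
with $\sigma\in C_b^3$ (\cite{fz}, Sect.~3.2; with the term of bounded variation,
\cite{aklp}, Theorem~2.2), applied to piecewise constant rough paths. When
$x=\tilde x$, interpolation gives
\begin{equation}
\var_{p/2}(A-\tilde A)\le\Bigl(\sum_i|A_i-\tilde A_i|\Bigr)^{2/p}
\Bigl(2\max_k\Bigl|\sum_{i<k}(A_i-\tilde A_i)\Bigr|\Bigr)^{1-2/p}.
\label{interp}
\end{equation}

Now let $X$ be a semimartingale, with matrix quadratic variation $[X]$, whose
continuous part is $[X]^c$. For $\theta\in[0,1]$ define the nonempty set
\[P(y,\Delta):=\mathop{\rm argmin}_{z\in\R^n}
\Bigl\{\frac12|z-y|^2+\theta\,\Phi(z)\cdot\Delta\Bigr\}.\]
Its elements satisfy $z=y+\theta\sigma(z)\Delta$. A {\it $\theta$-solution} is an
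adapted c\`adl\`ag process $Y$ such that $Z_t:=(1-\theta)Y_{t-}+\theta Y_t$ belongs
to $P(Y_{t-},\Delta X_t)$ for all $t$, and
\begin{equation}
Y_t=q^0+\int_0^t\sigma(Y_-)\,dX+\theta\int_0^t\Lambda(Y_-)\,d[X]^c
+\sum_{s\le t}\bigl(\sigma(Z_s)-\sigma(Y_{s-})\bigr)\Delta X_s ,
\label{limit}
\end{equation}
where the first integral is It\^o's. We say that $Y$ has {\it no ties} if almost
surely all the sets $P(Y_{t-},\Delta X_t)$ are singletons.

\begin{remark}\label{small}
Call $\Delta$ small if $2\,{\rm Lip}(\sigma)|\Delta|\le1$. By the contraction
principle $P(\cdot,\Delta)$ is then single valued and $2$-Lipschitz. The map
$y\mapsto(\sigma(P(y,\Delta))-\sigma(y))\Delta$ has supremum and Lipschitz constant
$O(|\Delta|^2)$. So between the finitely many other jumps \eqref{limit} is a
Lipschitz equation of the form solved in~\cite{kpp}, Sect.~3, and a
$\theta$-solution exists. It has no ties if $\theta=0$, if $X$ is continuous, or if
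each jump $\Delta$ is small or makes $\Phi\cdot\Delta$ convex.
\end{remark}

We can now state the main result. From here on $q$ is any measurable choice of
global minimizers of $\Act$, and limits are taken along sequences of parameters.

\begin{theorem}\label{main}
Let $X$ be a semimartingale, and let $\eps,m\to0$ with $\vartheta\to\theta$. Let $Y$
be a $\theta$-solution with no ties. Then for every $t\in(0,T)$
\[q(t)\to(1-\theta)Y_{t-}+\theta Y_t\quad\hbox{in probability}.\]
If $X$ is continuous, then $\sup_{[0,T]}|q-Y|\to0$ in probability.
\end{theorem}

\begin{proof}
We compare~\eqref{rec} with an Euler scheme for~\eqref{limit}. Fix $p\in(2,3)$.

{\it Bounds.} Write $X$ as a locally square integrable martingale plus a process
of finite variation. After localization, the three quantities
\begin{equation}
\sum_io_i^2,\qquad\var_p(x),\qquad
\var_{p/2}\Bigl(\sum_{j\le i<k}x_{ji}\otimes x_i\Bigr)
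\label{tight}
\end{equation}
computed for the martingale are bounded in $L^1$ uniformly in $\ell$. This
follows from the inequalities of Doob and L\'epingle, and from the bilinear form
of the latter (\cite{cf}, Theorem~4.7; \cite{kz}, Theorem~1.1). The remaining terms
are bounded pathwise in terms of the supremum of the martingale and the total
variation of the other part. So the quantities~\eqref{tight} are bounded in
probability. By Lemma~\ref{step} they control $\sum\omega_i^2$, $\sum|A_i|$ and
$\sum|r_i|$.

{\it The quadratic term.} We claim that, uniformly on $[0,T]$ in probability,
\begin{equation}
\int_0^tKX\otimes dX\to\int_0^tX_-\otimes dX+\theta[X]_t .
\label{area}
\end{equation}
Split $K=K_-+K_+$ according to the sign of $x$, and put
$K^*X(t)=\int_0^\infty\psi(x)X_{t-x}\,dx$. The processes $K_-X$ and $K^*X$ are adapted
and Lipschitz, so their integrals against $X$ are It\^o integrals. They are
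dominated by $\sup_{s<t}|X_s|$ and tend pointwise to $(1-\theta)X_-$ and
$\theta X_-$. Their integrals therefore converge (\cite{protter}, Theorem~IV.32).
For the anticipating part we use the identity
\begin{gather*}
\int_0^tK_+X\otimes dX+\int_0^tdX\otimes K^*X=\vartheta X_t\otimes X_t+F_t,\\
F_t:=\int_0^\infty\!\!\int_0^\infty G''(x+x')\,(X_{t+x}-X_t)\otimes(X_t-X_{t-x'})\,dx\,dx'.
\end{gather*}
It suffices to check it for step functions. The coefficient of
$\Delta X_s\otimes\Delta X_r$ on the left is
$G((s-r)^+)1_{r\le t}+(\vartheta-G((s-r)^+))1_{s\le t}$. This equals
$\vartheta1_{r,s\le t}+G(s-r)1_{r\le t<s}$, which is the coefficient on the right.

By~\eqref{kernel}, the measure $|G''(x+x')|\,dx\,dx'$ gives mass at most
$Ce^{-h/4\ell}$ to $\{x+x'>h\}$, for $h\ge0$. For a c\`adl\`ag path,
$|X_{t+x}-X_t|\,|X_t-X_{t-x'}|\to0$ as $x,x'\downarrow0$, uniformly in $t$. Hence
$\sup_t|F_t|\to0$, and It\^o's product formula gives~\eqref{area}. Subtracting the
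Riemann sums $\sum X_{t_i}\otimes x_i$ (\cite{protter}, Theorem~II.21), we obtain
\begin{equation}
\max_{k\le N}\Bigl|\sum_{0\le i<k}A_i-\theta[X]_{t_k}\Bigr|\to0\quad\hbox{in probability}.
\label{areasum}
\end{equation}

{\it Jumps.} This step is deterministic. Fix $\tau\in(0,T)$, let
$\Delta=\Delta X_\tau$, possibly zero, and let $i=i(\tau)$ be such that $\tau\in I_i$. Put
\[X^\circ=X-\Delta1_{[\tau,\infty)},\qquad
y^\circ=y-\sigma(q(\tau))\Delta1_{[\tau,\infty)}.\]
The $\omega_j$ are uniformly bounded, so $o_j(y^\circ)\le Co_j(X^\circ)$ by~\eqref{I}
and~\eqref{apriori}. Since $X^\circ$ is continuous at $\tau$, we have
$\sum_je^{-|i-j|/2}o_j(X^\circ)\to0$. Also $\beta(\tau)\to0$ and
$K1_{[\tau,\infty)}(\tau)=\vartheta$. Hence \eqref{I} and~\eqref{K} give
\begin{equation}
\begin{aligned}
q(\tau)&=y_i+\theta\sigma(q(\tau))\Delta+o(1),&\qquad x_i&=\Delta+o(1),\\
y_{i+1}&=y_i+\sigma(q(\tau))\Delta+o(1),& A_i&=\theta\,\Delta\otimes\Delta+o(1).
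\end{aligned}
\label{jump}
\end{equation}
Suppose that $(y_i,q(\tau))\to(\bar y,z)$ along a subsequence. Then
$z=\bar y+\theta\sigma(z)\Delta$ and
\begin{equation}
r_i\to\rho(\bar y,z,\Delta):=(\sigma(z)-\sigma(\bar y))\Delta
-\theta\Lambda(\bar y)(\Delta\otimes\Delta),\qquad|\rho|\le C|\Delta|^2 .
\label{rho}
\end{equation}

{\it Global minimality.} We claim that $z\in P(\bar y,\Delta)$. This is clear if
$\theta=0$. If $\theta>0$, then $m/\eps\to\lambda<\infty$. Define
\[Q(g,\phi)=\int_\R e^{-x}(\lambda g''\phi''+g'\phi')\,dx .\]
Take $\zeta\in\R^n$ and $\phi\in C_c^\infty(\R)$ with $\phi(0)=1$, and put
$h(t)=\zeta\phi((t-\tau)/\eps)$. The first variation at $q$ vanishes, so
\[0\le e^{\tau/\eps}\bigl(\Act(q+h)-\Act(q)\bigr)=\frac{|\zeta|^2}2Q(\phi,\phi)+o(1)
+\int_0^Te^{(\tau-t)/\eps}R\cdot dX,\]
where $R=\Phi(q+h)-\Phi(q)-D\Phi(q)h$. The last integrand is supported in a bounded
number of intervals $I_j$ around $\tau$, and its norms $\|\cdot\|_j$ are bounded
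by~\eqref{apriori}. Its integral against $X^\circ$ thus tends to zero, and
\begin{equation}
\frac{|\zeta|^2}2Q(\phi,\phi)+\bigl(\Phi(z+\zeta)-\Phi(z)\bigr)\cdot\Delta
+\zeta\cdot\sigma(z)\Delta\ge0 .
\label{ineq}
\end{equation}
Let $g(x)=G(-x)$, with $G$ computed for $\eps=1$ and $m=\lambda$. Then $g(0)=\theta$ and
$g'+\lambda g''-\lambda g'''=e^x1_{x<0}$, as in the proof of Lemma~\ref{EL}.
Integration by parts gives $Q(g,\phi)=\phi(0)$ for every test function $\phi$.
By~\eqref{G}, $\int e^{-x}(g^2+g'^2+\lambda g''^2)\,dx$ is finite, and in this norm $g$
is a limit of test functions, by cutoff and mollification. Hence $Q(g,g)=\theta$.
Letting $\phi\to g/\theta$, we may replace $Q(\phi,\phi)$ by $1/\theta$ in~\eqref{ineq}.
Since $\theta\sigma(z)\Delta=z-\bar y$, the result is
\[\tfrac12|z+\zeta-\bar y|^2+\theta\Phi(z+\zeta)\cdot\Delta\ge
\tfrac12|z-\bar y|^2+\theta\Phi(z)\cdot\Delta\qquad\hbox{for all }\zeta,\]
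which is the claim.

{\it Comparison.} Let $J_t=\sum_{s\le t}\rho(Y_{s-},Z_s,\Delta X_s)$, an adapted process
of finite variation. Then $Y$ solves the Lipschitz equation
\[dY=\sigma(Y_-)\,dX+\theta\Lambda(Y_-)\,d[X]+dJ .\]
Its Euler scheme $(\tilde y_i)$ is~\eqref{rec} with $\tilde y_0=q^0$, $\tilde x_i=x_i$,
$\tilde A_i=\theta([X]_{t_{i+1}}-[X]_{t_i})$ and $\tilde r_i=J_{t_{i+1}}-J_{t_i}$. It
satisfies $\max_i|\tilde y_i-Y_{t_i}|\to0$ in probability (\cite{protter}, Sect.~V.4).
We show that
\begin{equation}
\max_{0\le i\le N}|y_i-Y_{t_i}|\to0\quad\hbox{in probability}.
\label{goal}
\end{equation}

Otherwise, along a subsequence, this maximum exceeds some $\gamma_0>0$ with
probability at least $\gamma_0$. We may assume that \eqref{areasum} and the
convergence of the Euler scheme hold almost surely. Choose a bound for the
quantities~\eqref{tight} that fails with probability at most $\gamma_0/2$. With
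positive probability, infinitely often the maximum exceeds $\gamma_0$ while this
bound holds. Fix such a path and such a subsequence; constants may now depend
on them. By Lemma~\ref{stab} the $y_i$ are bounded, and by~\eqref{interp}
$\var_{p/2}(A-\tilde A)\to0$. Moreover $|y_0-q^0|\le C\omega_0\to0$.

For $t\in(0,T]$ and for jump times $s<T$ of $X$ put
\[\mathcal E(t)=\limsup\max_{0\le t_i<t}|y_i-Y_{t_i}|,\qquad
\pi(s)=\limsup|r_{i(s)}-\tilde r_{i(s)}| .\]
Given $\gamma>0$, the intervals $I_i$ containing no jump larger than $\gamma$
eventually have $o_i\le2\gamma$. By~\eqref{rem} and~\eqref{rho}, they contribute to
$\sum(|r_i|+|\tilde r_i|)$ at most
$C\gamma+C\sum_{|\Delta X_s|\le\gamma}|\Delta X_s|^2$. There are only finitely many
larger jumps. Applying Lemma~\ref{stab} and letting $\gamma\to0$, we get
\begin{equation}
\mathcal E(t)\le C\sum_{s<t}\pi(s).
\label{gronwall}
\end{equation}
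We have $\tilde r_{i(s)}\to\rho(Y_{s-},Z_s,\Delta X_s)$. By the two preceding steps,
each limit point of $r_{i(s)}$ is $\rho(\bar y,z,\Delta X_s)$ with
$|\bar y-Y_{s-}|\le\mathcal E(s)$ and $z\in P(\bar y,\Delta X_s)$. As there are no ties,
$\mathcal E(s)=0$ implies $\pi(s)=0$. For small jumps, Remark~\ref{small} gives
$\pi(s)\le C|\Delta X_s|^2\mathcal E(s)$.

Suppose that $\pi\not\equiv0$, and let $s_*=\inf\{s\mid\pi(s)>0\}$. If $s_*$ is a jump
time, then $\mathcal E(s_*)=0$ by~\eqref{gronwall}, so $\pi(s_*)=0$. For $t>s_*$ close
to $s_*$ all jumps in $(s_*,t)$ are small, and
\[\mathcal E(t)\le C\,\mathcal E(t)\sum_{s_*<s<t}|\Delta X_s|^2\le\tfrac12\mathcal E(t).\]
So $\mathcal E(t)=0$ and $\pi$ vanishes before $t$, against the choice of $s_*$. Hence
$\pi\equiv0$ and $\mathcal E(T)=0$. This contradiction proves~\eqref{goal}.

Finally, \eqref{jump} gives $q(t)=(1-\theta)y_{i(t)}+\theta y_{i(t)+1}+o(1)$, and the
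first assertion follows. If $X$ is continuous then $\max_i\omega_i\to0$, and the
second follows from~\eqref{apriori}.
\end{proof}

\begin{corollary}
As $\eps,m\to0$, the minimizers converge to SGD for every $\Phi$ and every finite
train of unit impulses in $(0,T)$ if and only if $\eps/m\to0$.
\end{corollary}

Indeed, for such signals \eqref{limit} is~\eqref{thetamethod}, and $\vartheta\to0$
exactly when $\eps/m\to0$. Conversely, suppose that $\vartheta\to\theta>0$ along a
subsequence. Take $n=d=1$, $q^0=1$ and a convex $\Phi$ equal to $q^2/2$ on $[-2,2]$.
One impulse leads to $\theta/(1+\theta)$, whereas SGD leads to $0$.

\begin{remark}
Ties must be excluded, because at a tie the limit need not be causal at all.
Take $n=1$, $m=0$, $q^0=0$ and $\Phi(q)=(2\cos q,q)$. Let $X$ jump by $(1,0)$ at
$\tau_1$ and by $(0,\pm1)$ at $\tau_2>\tau_1$, and be otherwise constant. Then
$P(0,(1,0))=\{-z_*,z_*\}$ with $z_*>0$. Replacing $q$ by $-q$ before $\tau_1$ and by
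$q-2q(\tau_1)$ afterwards changes the action by $\mp2e^{-\tau_2/\eps}q(\tau_1)$. So
$\mp q(\tau_1)\ge0$, and the minimality step above gives $q(\tau_1)\to\mp z_*$. The
limiting state at $\tau_1$ is decided by the datum at $\tau_2$.
\end{remark}

\section{Temporal coherence}
\label{sec:4}
For coherent signals the ratio $m/\eps$ plays no role.

\begin{remark}\label{young}
Let $X$ be H\"older continuous with exponent $\alpha\in(1/2,1]$, and let $Y$ solve the
Young equation $dY=\sigma(Y)\,dX$, $Y_0=q^0$. Then
$\sup_{[0,T]}|q-Y|\le C\ell^{2\alpha-1}$ for small $\ell$.
\end{remark}

Indeed $\omega_i\le C\ell^\alpha$, so $\sum(|A_i|+|r_i|)\le C\ell^{2\alpha-1}$. By the
Young--Lo\`eve estimate, $(Y_{t_i})$ solves~\eqref{rec} with $\tilde A_i=0$,
$|\tilde r_i|\le C\ell^{2\alpha}$ and $|\tilde A_{jk}|\le C(t_k-t_j)^{2\alpha}$. Now apply
Lemma~\ref{stab} and~\eqref{apriori}.

\medskip\noindent
{\bf Independent samples. }
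A stream of examples has a third time scale, the time $\delta$ for which each
sample is shown. Let $\xi_1,\xi_2,\dots$ be independent, identically distributed,
bounded and centred vectors with covariance $\mathsf C$. Let
\[u(t)=\bar u+\delta^{-1/2}\xi_{\lceil t/\delta\rceil},\qquad X_t=\int_0^tu(s)\,ds .\]
This is the usual diffusion scaling. The mean loss is $V=\Phi\cdot\bar u$, and the
variance of the gradients is $\Sigma={\rm tr}(\sigma\mathsf C\sigma^\top)$. Since the
columns of $\sigma$ are gradients, $\Lambda\mathsf C=\frac12\nabla\Sigma$.

\begin{theorem}\label{stream}
Let $\eps,m,\delta\to0$ in such a way that
\[\vartheta_\delta:=\int_{-1}^1(1-|x|)\,G(\delta x)\,dx\to\theta .\]
Then $q$ converges in law in $C([0,T];\R^n)$ to the solution of the It\^o equation
\[dY=-\nabla\Bigl(V-\frac\theta2\Sigma\Bigr)(Y)\,dt+\sigma(Y)\,dW,\qquad Y_0=q^0,\]
where $W$ is a Brownian motion with covariance $\mathsf C$.
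\end{theorem}

\begin{proof}
Let $\mathbb X_{st}=\int_s^t(X_r-X_s)\otimes dX_r$. By Burkholder's inequality,
$X_t-X_s$ is $O(|t-s|^{1/2})$ and $\mathbb X_{st}$ is $O(|t-s|)$ in every $L^r$,
$r<\infty$, uniformly in $\delta$. By Kolmogorov's criterion $\omega_i=O(\ell^{1/2})$ in the
same spaces. Thus Lemma~\ref{step} applies with probability tending to one, and
$\max\omega_i+\sum|r_i|\to0$ in probability.

Fix $\alpha=1/p\in(1/3,1/2)$. By~\cite{bfh}, $(X,\mathbb X)$ converges in law, as an
$\alpha$-H\"older rough path, to the Stratonovich lift of $\bar ut+W_t$. Let $\tilde Y$
be the solution from $q^0$ of the rough equation with coefficient $\sigma$ driven by
$(X,\mathbb X_{st}+(\theta-\frac12)(t-s)\mathsf C)$. Then $\tilde Y\to Y$ in law. The
sequence $(\tilde Y_{t_i})$ solves~\eqref{rec} with
$\tilde A_i=\mathbb X_{t_it_{i+1}}+(\theta-\frac12)\ell\mathsf C$, and
$\ell^{-3\alpha}\max|\tilde r_i|$ is bounded in probability (\cite{fh}, Chaps.~8--9). Also
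$\Ex|A_i-\tilde A_i|^2\le C\ell^2$. By Lemma~\ref{stab} and~\eqref{interp}, it remains to
show that $\max_k|S_k|\to0$ in probability, where
\[S_k:=\sum_{0\le i<k}(A_i-\tilde A_i)
=\int_0^{t_k}\!\!\int_0^Tg(s-r)\,u(s)\otimes u(r)\,ds\,dr-(\theta-\tfrac12)t_k\mathsf C\]
and $g=G-1_{(-\infty,0]}$. By~\eqref{G}, $|g(x)|\le e^{-|x|/\ell}$.

The terms containing $\bar u$ are $O(\ell)$ in $L^2$. The rest of the double integral
is $\sum c_{ij}\,\xi_i\otimes\xi_j$, with $|c_{ij}|\le\delta$ and $\sum_i|c_{ij}|\le2\ell$. Its
variance is at most $C\sum c_{ij}^2\le C\ell$. For $j\delta\le t_k$ we have
$c_{jj}=\delta(\vartheta_\delta-\frac12)$, so its mean is
$(\vartheta_\delta-\frac12)t_k\mathsf C+O(\delta)$. Hence $\max_k\Ex|S_k|^2\to0$. Finally
$\max_k|S_k|^2\le\sum_i(|S_i|+|S_{i+1}|)\,|A_i-\tilde A_i|$, whose expectation tends to
zero by the Cauchy--Schwarz inequality.
\end{proof}

The diffusion limit of SGD is the case $\theta=0$. If $\delta\ll\ell$ we recover the
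value~\eqref{theta}, and if $\delta\gg\ell$ we get $\theta=1/2$. If $m=0$ then
$\vartheta_\delta\ge1/2$, so a first order action misses SGD at every sampling rate.

\medskip\noindent
{\bf Below the threshold. }
Let $X_t=\bar ut+B_t$, where $B$ has independent components that are standard
fractional Brownian motions of Hurst index $H\in(0,1/2)$. Now
$\Sigma={\rm tr}(\sigma\sigma^\top)$. We keep $m/\eps\in[0,\infty)$ fixed, so that
$\theta=\vartheta\in(0,1]$, and we put
\[c=c_H(\theta):=H\,\Gamma(2H)\Bigl(1-(1-\theta)^{2H}
\bigl[(\theta/2)^{1-2H}+(1-\theta/2)^{1-2H}\bigr]\Bigr).\]
This function has exactly one zero $\theta_H$ in $(0,1]$. Indeed $c_H(1)>0$, and with
$s=\theta/(2-2\theta)$ the equation becomes $s^{1-2H}+(1+s)^{1-2H}-1-2s=0$. The left side
is strictly concave, vanishes with infinite slope at $0$, and tends to $-\infty$.

\begin{theorem}\label{fractional}
Let $\eps\to0$ with $m/\eps$ fixed.
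\begin{enumerate}
\item Let $\theta\ne\theta_H$, and let $\varphi$ be the flow of
$\dot z=\frac c2\nabla\Sigma(z)$. For every $R>0$,
\[\sup\bigl|q(t+\eps^{1-2H}s)-\varphi_s(q(t))\bigr|\to0\quad\hbox{in probability},\]
the supremum being over $0\le s\le R$ and $0\le t\le T-\eps^{1-2H}s$. If $q^0$ is
attracted by an asymptotically stable equilibrium $z_*$ of $\varphi$, then $q\to z_*$
in probability, uniformly on compact subsets of $(0,T]$, whatever $\bar u$ is.
\item Let $\theta=\theta_H$ and $H>1/3$. Then $q$ converges uniformly in probability to
the solution of $dY=\sigma(Y)\,d\mathbf X$, $Y_0=q^0$, where $\mathbf X$ is the canonical
geometric rough path over $X$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\it The mean.} Extend $B$ to a fractional Brownian motion on $\R$. Let $x_i^B$ and
$A_i^B$ be defined as $x_i$ and $A_i$, with $B$ in place of $X$. Let
$\chi(t)=\int|t+x|^{2H}\psi(x)\,dx$, a $C^1$ function. Then
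$\Ex\,KB(t)\otimes B_s=\frac12(\chi(t)+|s|^{2H}-\chi(t-s))\Id$. The definition of the
integral and stationarity give $\Ex A_i^B=\frac12(\ell^{2H}+\ell\chi'(0))\Id$.
By~\eqref{G},
\[\tfrac12\chi'(0)=H\,\Gamma(2H)\bigl(\eps^{2H-1}-(1-\theta)(a^{2H-1}+b^{2H-1})\bigr)
=c\,\eps^{2H-1},\]
where we used $\eps/b=\theta/(2-2\theta)$ and $\eps/a=1+\eps/b$ if $m>0$. Therefore
\[D_i:=A_i^B-\tfrac12x_i^B\otimes x_i^B-c\,\eps^{2H-1}\ell\,\Id\]
is centred. Since $X-B$ is linear on $[0,T]$, \eqref{I} and~\eqref{K} give
\begin{equation}
A_i=\tfrac12x_i\otimes x_i+c\,\eps^{2H-1}\ell\,\Id+D_i+D_i',
\label{split}
\end{equation}
with $\Ex|D_i'|\le C\ell^{1+H}+C\ell^{2H}(e^{-i/2}+e^{-(N-i)/2})$. So $\sum|D_i'|\to0$ in
probability.

{\it Fluctuations.} By the definition of the integral, $D_i$ is a constant plus
\[\int(B_{t_i+\ell x}-B_{t_i})\otimes(B_{t_i+\ell x'}-B_{t_i})\,\mu(dx,dx'),\]
where the signed measure $\mu$ does not depend on $i$ or $\eps$ and has moments of all
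orders. The covariance of $B_{t_i+\ell x}-B_{t_i}$ and $B_{t_j+\ell x'}-B_{t_j}$ is bounded by
\[C\ell^{2H}(1+|x|)^2(1+|x'|)^2(1+|i-j|)^{2H-2}.\]
By Wick's formula the covariance of $D_i$ and $D_j$ is bounded by
$C\ell^{4H}(1+|i-j|)^{4H-4}$. Hence $\sum_{j\le i<k}D_i$ is $O(\ell^{2H}(k-j)^{1/2})$ in $L^2$.

Next let $L_{jk}=\sum_{j\le i<k}(x_{ji}+\frac12x_i)\otimes x_i$, the iterated integral of
the piecewise linear interpolation of $X$. Its diagonal entries and the terms
containing $\bar u$ are $O((t_k-t_j)^{2H})$ in $L^2$. The other terms have second moment
at most $C(t_k-t_j)^{2H}(k-j)\ell^{2H}$, because the components of $B$ are independent
and the correlations of the $x_i^B$ are summable.

Fix a small $\nu>0$. By Gaussian moment bounds (hypercontractivity) and a union
bound, with probability tending to one we have $\max_{0\le i\le N}\omega_i\le\ell^{H-\nu}$
and, for all $0\le j<k\le N$,
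\begin{gather*}
|x_{jk}|\le\ell^{H-\nu}(k-j)^H,\qquad|L_{jk}|\le\ell^{2H-\nu}(k-j)^{H+1/2},\\
\Bigl|\sum_{j\le i<k}D_i\Bigr|\le\ell^{2H-\nu}(k-j)^{1/2}.
\end{gather*}
On this event, for small $\ell$, Lemma~\ref{step} applies and gives
$\sum_{j\le i<k}|r_i|\le C(k-j)\ell^{3H-3\nu}+C\ell^{2H-2\nu}$.

{\it The case $c\ne0$.} Choose $p\in(2,3)$ with $2/p\ge H+1/2$, and $\nu<H(1-2/p)$.
Consider any window of $O(\ell^{-2H})$ consecutive steps, which spans a time
$O(\eps^{1-2H})$. Compare~\eqref{rec} on it with the recursion that has the same
starting point and the data
\[\tilde x_i=0,\qquad\tilde A_i=c\,\eps^{2H-1}\ell\,\Id,\qquad\tilde r_i=0 .\]
This is the Euler scheme for $\varphi$ with step $\eps^{2H-1}\ell\to0$. With
$h=\ell^{2H}(k-j)$, which is bounded in the window, \eqref{split} and the estimates
above give
\[|x_{jk}|\le\ell^{H(1-2/p)-\nu}h^{1/p},\qquad
|A_{jk}-\tilde A_{jk}|\le2\ell^{2H(1-2/p)-\nu}h^{2/p}+\sum_{j\le i<k}|D_i'| .\]
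The sum of the $|r_i|$ over the window is $O(\ell^{H-3\nu})$, and $3\nu<H$. So the right
side in Lemma~\ref{stab} tends to zero, uniformly over all windows. Together
with~\eqref{apriori} this proves the first assertion.

For the second, take a small closed ball centred at $z_*$ and contained in its
basin. Choose $R$ so that $\varphi_R$ maps both $q^0$ and the ball into the concentric
ball of half the radius. By induction, with probability tending to one,
$q(jR\eps^{1-2H})$ lies in the ball for all $j\ge1$ with $jR\eps^{1-2H}\le T$. The
stability of $z_*$ and the first assertion control the remaining times.

{\it The case $c=0$.} Choose $p$ with $1/3<1/p<H$, and $\nu<H-1/p$. Then
$\sum|r_i|\to0$ and $\var_{p/2}(A-L)\le C\ell^{2H-\nu-2/p}+\sum|D_i'|\to0$ in probability.
Let $\tilde Y$ solve the ordinary differential equation driven by the piecewise
linear interpolation of $X$. Its values on the grid solve~\eqref{rec} with
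$\tilde A_i=\frac12x_i\otimes x_i$ and $|\tilde r_i|\le C|x_i|^3$, so $\tilde A_{jk}=L_{jk}$. The
lifts of the interpolations converge to $\mathbf X$ in $p$-variation, and
$\tilde Y\to Y$ uniformly, both in probability (\cite{cq}; \cite{fv}, Chap.~15).
Lemma~\ref{stab} and~\eqref{apriori} complete the proof.
\end{proof}

\section{Conclusions}
\label{sec:5}
We have identified the causal limit of the cognitive action for signals
without temporal coherence. It is not the one obtained by dropping the small
terms from the Euler--Lagrange equation. A vanishing horizon still shifts the
point at which gradients are evaluated, and only inertia can offset the shift.
When $\eps\eta\ll m\to0$ the offset is complete. In that regime SGD, and more
generally the It\^o equation with gradient coefficients driven by any
semimartingale, is the limit of global minimizers of a functional that involves
no expectation, no filtration and no convexity. Remark~\ref{young} and
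Theorems~\ref{main} and~\ref{fractional} place the coherence threshold at the
exponent $1/2$.

The proofs use bounded derivatives of the losses, so they do not cover
quadratic weight decay, and they use a finite dimensional signal. The behaviour
at the ratio $\theta_H$ for $H\le1/3$ is also left open.

\end{document}
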